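# ON THE LIMIT POINT OF A SECOND ORDER DISSIPATIVE SYSTEM: OPTIMAL LOCALIZATION AND LOGARITHMIC SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizer selected by the equation $u''+\gamma u'+\nabla\Phi(u)=0$, started from rest, where $\Phi$ is a convex $C^1$ function that attains its minimum on a Hilbert space. We find the largest possible distance between this minimizer and the one selected by steepest descent, as an explicit function of the initial slope and height. Suppose next that $\nabla\Phi$ is $L$-Lipschitz. If $L\le\gamma^2$, the selected minimizer is a nonexpansive function of the starting point. For every $L>\gamma^2$ and in every dimension at least three, its worst-case modulus of continuity, over starting points within unit distance of the optimal set, has exact order $1/\log(1/\varepsilon)$. The same alternative holds for the inertial proximal method with constant parameters, where the threshold is the inertia $\alpha=1/3$.

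**Key words.** dissipative system, convexity, localization of the limit, modulus of continuity, inertial proximal method

**AMS subject classifications.** 34G20, 34D05, 90C25

## 1. Introduction.

Let $H$ be a real Hilbert space, let $\gamma>0$, and let $\Phi\in C^1(H;\mathbb R)$ be convex with $S:=\operatorname{Argmin}\Phi\ne\emptyset$. Alvarez [1] proved that every global solution of

$$u''+\gamma u'+\nabla\Phi(u)=0 \tag{1.1}$$

converges weakly to some $\widehat u\in S$. When $S$ is not a singleton, one would like to know which point is reached. For a solution released from rest at $u_0$, [1, Proposition 2.5] gives

$$|\widehat u-x|\le|u_0-x|+\frac1\gamma\sqrt{2(\Phi(u_0)-\min\Phi)}\qquad\text{for all }x\in S. \tag{1.2}$$

The lack of further information on $\widehat u$ is the first difficulty raised in [1, section 4]. We ask how precisely $\widehat u$ can be located, and how much it can move when $u_0$ is perturbed.

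For the steepest descent equation

$$x'+\nabla\Phi(x)=0,\qquad x(0)=x_0, \tag{SD}$$

the weak limit $P(x_0)$ exists by Bruck's theorem [7], the map $P$ is nonexpansive, and its localization was studied by Lemaire [10]. It is also known that the implicit Euler scheme approximates (SD) to first order without any smoothness of the convex potential, provided the initial slope is finite [12, 15].

For (1.1), stability is understood when the friction is large compared with the Lipschitz constant $L$ of $\nabla\Phi$. The condition $L<\gamma^2$ appears in the work of Attouch and Maingé [3] on cocoercive operators, where a nonpotential rotation shows that it is needed. Related contraction conditions for strongly convex potentials are studied in [8, 11]. The discrete counterpart is the condition $\alpha<1/3$ of Alvarez and Attouch [2]. For convex potentials, however, trajectories converge without these restrictions, and these works do not describe how the limit then depends on the data. The closest negative result we know is that of Attia and Koren [4], who showed that Nesterov's method, whose friction vanishes asymptotically, can amplify perturbations exponentially fast.

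The paper is arranged as follows. In section 2.1 we prove that, from rest,

$$|\widehat u-P(u_0)|\le|\nabla\Phi(u_0)|/\gamma^2 ,$$

with no Lipschitz assumption. In fact we obtain the best bound for each initial slope and height, in a form that contains (1.2). In sections 2.2 and 2.3 we show that, in dimension at least three, the worst-case modulus of continuity of $u_0\mapsto\widehat u$ near $S$ jumps from $\varepsilon$ to the order $1/\log(1/\varepsilon)$ as soon as $L>\gamma^2$. For each such $L$, there is a fixed potential on $\mathbb R^3$ whose limit map is not locally Hölder continuous with any exponent. Section 3 gives the corresponding results on sensitivity for the inertial proximal method, and section 4 lists some remaining questions.

The nonexpansive cases follow from known Lyapunov functions. The other upper bounds rest on a new one, which compares $u$ with an average of the *future* of a steepest descent trajectory. The examples use smooth convex interpolation [5, 16]. Interpolation along rotating orbits has been used for the heavy ball in [9, 13], to study rates for strongly convex functions.

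## 2. The differential system.

Throughout this section $\Phi\in C^1(H;\mathbb R)$ is convex, $S\neq\emptyset$, and solutions of (1.1) belong to $C^2([0,\infty[;H)$. In the proofs we assume that $\min\Phi=0$ and $\gamma=1$. There is no loss in this, since $u(t/\gamma)$ solves the equation with friction $1$ and potential $\Phi/\gamma^2$, and $P$ is unchanged.

The energy $E:=\frac12|u'|^2+\Phi(u)$ satisfies $E'=-|u'|^2$. By [1, Theorem 2.1], $E(t)\to0$ and $u(t)\rightharpoonup\widehat u\in S$.

We also use the following facts from [6, 7]. Problem (SD) has a unique global solution. It satisfies $|x'(t)|\le|\nabla\Phi(x_0)|$, $\Phi(x(t))\to\min\Phi$, and $x(t)\rightharpoonup P(x_0)\in S$. The distance between two solutions is nonincreasing, so $P$ is nonexpansive.

### 2.1. Optimal localization.

**THEOREM 2.1.** *Let $u$ solve (1.1) with $u(0)=u_0\notin S$ and $u'(0)=0$. Put $G:=|\nabla\Phi(u_0)|$ and $h:=\Phi(u_0)-\min\Phi$, and define $\theta\in\,]0,1[$ and $r$ by*

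$$-\log(1-\theta)-\theta=\frac{\gamma^2h}{G^2},\qquad r:=\frac{\theta G}{\gamma^2}.$$

*Then*

$$|\widehat u-P(x_0)|^2\le|u_0-x_0|^2+r^2\qquad\text{for all }x_0\in H. \tag{2.1}$$

*In particular, $|\widehat u-P(u_0)|\le r$. For any given $\gamma,G,h>0$, this last bound is best possible, even when $H=\mathbb R$.*

Since $\theta^2/2<\gamma^2h/G^2$, we have $r<\min\{G/\gamma^2,\sqrt{2h}/\gamma\}$. As $P$ is the identity on $S$, (2.1) implies (1.2).

For the proof, set

$$\tau(t):=t-1+e^{-t},\qquad\beta(t):=\tau'(t)=1-e^{-t}.$$

These are the distance covered and the speed of a ball released from rest on a plane of unit slope. Let $x$ solve (SD), and define

$$X(t):=x(\tau(t)),\qquad\overline X(t):=\int_t^\infty e^{t-s}X(s)\,ds.$$

**LEMMA 2.2.** *For $\gamma=1$ and any initial data $u(0)=u_0$, $u'(0)=v_0$,*

$$\tfrac12|\widehat u-P(x_0)|^2\le\tfrac12|u_0-x_0|^2+\langle v_0,u_0-\overline X(0)\rangle+\tfrac12|v_0|^2+\int_0^\infty e^{-t}[\Phi(u_0)-\Phi(u(t))]\,dt. \tag{2.2}$$

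*Proof.* Let $F(t):=\int_t^\infty e^{t-s}\Phi(X(s))\,ds$. Then $\overline X'=\overline X-X$ and $F'=F-\Phi(X)$. Jensen's inequality gives $\Phi(\overline X)\le F$. Consider

$$N:=\tfrac12|u-X|^2+\langle u',u-\overline X\rangle+E-F.$$

Differentiating, and then using convexity twice, we find

$$\begin{aligned}
N'&=\langle u''+u',u-\overline X\rangle-\langle X',u-X\rangle-F+\Phi(X)\\
&=\langle\nabla\Phi(u),\overline X-u\rangle+\beta\langle\nabla\Phi(X),u-X\rangle-F+\Phi(X)\\
&\le\Phi(\overline X)-\Phi(u)+\beta[\Phi(u)-\Phi(X)]-F+\Phi(X)\\
&\le e^{-t}[\Phi(X)-\Phi(u)].
\end{aligned}$$

Hence

$$\limsup_{t\to\infty}N(t)\le N(0)+F(0)-\int_0^\infty e^{-t}\Phi(u(t))\,dt,$$

which is the right-hand side of (2.2). The functions $u$ and $\overline X$ are bounded, while $u'$, $E$, and $F$ tend to zero. Weak lower semicontinuity of the norm gives the result. ∎

To estimate the integral in (2.2), let $\ell(t):=\int_0^t|u'|$. The energy identity and convexity give

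$$\tfrac12|u'(t)|^2-\tfrac12|v_0|^2+\int_0^t|u'|^2=\Phi(u_0)-\Phi(u(t))\le G\ell(t). \tag{2.3}$$

**LEMMA 2.3.** *If $\gamma=1$, $v_0=0$, and $G>0$, then $\ell(t)\le G\tau(t)$ for all $t\ge0$.*

*Proof.* Let $w:=\ell/G-\tau$. We have

$$|u'|^2/G^2\ge\beta^2+2\beta w',\qquad\tfrac12\beta^2+\int_0^t\beta^2=\tau.$$

Thus (2.3) implies $\beta w'+2\int_0^t\beta w'\le w$. Define

$$J:=\int_0^t\beta'w,\qquad I:=2\int_0^t\beta w'-\beta w=\beta w-2J.$$

Since $\beta'+\beta=1$, the last inequality reads $I'+I\le0$. As $I(0)=0$, we get $I\le0$, and so

$$(J/\beta^2)'=\beta'I/\beta^3\le0.$$

Moreover, $w(t)=o(t)$ as $t\to0$, so $J/\beta^2\to0$ there. Therefore $J\le0$ and $\beta w=I+2J\le0$. ∎

*Proof of Theorem 2.1.* Define $t_1$ by $G^2\tau(t_1)=h$, so that $\beta(t_1)=\theta$. By (2.3) and Lemma 2.3, the integral in (2.2) is at most

$$\int_0^\infty e^{-t}\min\{h,G^2\tau(t)\}\,dt=G^2\int_0^{t_1}e^{-t}\beta(t)\,dt=\tfrac12G^2\theta^2 .$$

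This proves (2.1).

For optimality, take $H=\mathbb R$ and a small $\nu>0$. Let $\Phi(0)=0$, $\Phi'(x)=G\min\{1,x_+/\nu\}$, and $u_0=h/G+\nu/2$. The initial slope and height are $G$ and $h$, and $P(u_0)=0$. Until it reaches $\nu$, the solution is $u_0-G\tau(t)$. Its speed $s_\nu$ on reaching $\nu$ tends to $G\theta$ as $\nu\to0$. Since $u+u'$ is nonincreasing, $\widehat u\le\nu-s_\nu$. Thus $|\widehat u-P(u_0)|$ is arbitrarily close to $r$. ∎

We shall also need an estimate for arbitrary initial velocities.

**COROLLARY 2.4.** *Every solution of (1.1) satisfies, for all $s\ge0$,*

$$|\widehat u-P(u(s))|\le\sqrt2\left(\frac{|u'(s)|}\gamma+\frac{|\nabla\Phi(u(s))|}{\gamma^2}\right).$$

*Proof.* We may take $s=0$. By (2.3) and Young's inequality, $\int_0^t|u'|^2\le|v_0|^2+G^2t$, so $\ell(t)\le|v_0|\sqrt t+Gt$. The integral in (2.2) is therefore at most $G(|v_0|+G)$. For $x_0=u_0$ we also have $|u_0-\overline X(0)|\le G\int_0^\infty e^{-t}\tau(t)\,dt=G/2$. Hence

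$$|\widehat u-P(u_0)|^2\le|v_0|^2+3G|v_0|+2G^2\le2(|v_0|+G)^2.\qquad∎$$

### 2.2. Dependence on the starting point.

Let $\mathcal F_L(H)$ be the class of convex functions on $H$ that attain their minimum and have an $L$-Lipschitz gradient. For $\Phi\in\mathcal F_L(H)$, equation (1.1) has a unique global solution with $u(0)=a$ and $u'(0)=0$. Denote its weak limit by $\Lambda(a)$, and define

$$\Omega(\varepsilon):=\sup\big\{|\Lambda(a)-\Lambda(b)|:\ \Phi\in\mathcal F_L(H),\ d(a,S)\le1,\ d(b,S)\le1,\ |a-b|\le\varepsilon\big\}.$$

The radius $1$ is only a normalization. Indeed, the *rescaling* $\Phi\mapsto R^2\Phi(\cdot/R)$ preserves $\mathcal F_L(H)$ and multiplies trajectories by $R$.

**THEOREM 2.5.**

(i) *If $L\le\gamma^2$, then $\Lambda$ is nonexpansive for every $\Phi\in\mathcal F_L(H)$.*

(ii) *If $L>\gamma^2$ and $\dim H\ge3$, there are $c,C>0$, depending only on $L/\gamma^2$, such that*

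$$\frac c{\log(1/\varepsilon)}\le\Omega(\varepsilon)\le\frac C{\log(1/\varepsilon)}\qquad\text{for }0<\varepsilon\le\tfrac12 . \tag{2.4}$$

*The upper bound holds in every dimension.*

*Proof of* (i). We use the quadratic form familiar from the kinetic Langevin equation [8]. Let $u,\widetilde u$ start from rest at $a,b$, and set $\delta:=u-\widetilde u$ and $q:=\nabla\Phi(u)-\nabla\Phi(\widetilde u)$. Since $L\le1$, cocoercivity of the gradient gives $\langle q,\delta\rangle\ge|q|^2$. Thus

$$\big(|\delta+\delta'|^2+|\delta'|^2\big)'=-2\langle q,\delta\rangle-4\langle q,\delta'\rangle-2|\delta'|^2\le-2|q+\delta'|^2\le0 .$$

Letting $t\to\infty$ yields $|\Lambda(a)-\Lambda(b)|\le|a-b|$. ∎

*Proof of the upper bound in* (ii). Choose $z\in S$ with $|a-z|\le1$. Then $\Phi(a)\le L/2$, and

$$\big(\tfrac12|u+u'-z|^2+\Phi(u)+\tfrac12E\big)'=-\langle\nabla\Phi(u),u-z\rangle-\tfrac12|u'|^2\le-E.$$

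So $\int_0^\infty E\le C$. Since $E$ is nonincreasing, $E(T)\le C/T$.

Put $g:=\nabla\Phi(u)$. Almost everywhere,

$$\big(\langle g,u'\rangle+\Phi(u)\big)'\le L|u'|^2-|g|^2.$$

Also, $|g|^2\le2L\Phi(u)$ gives $|\langle g,u'\rangle|\le\sqrt L\,E$. Integration yields

$$\int_T^\infty\big(|u'|^2+|g|^2\big)\le CE(T)\le C/T.$$

The same holds for $\widetilde u$. Hence there is $s\in[T,2T]$ at which both velocities and both gradients have norm at most $C/T$. Corollary 2.4, the nonexpansiveness of $P$, and Gronwall's inequality now give

$$|\Lambda(a)-\Lambda(b)|\le|u(s)-\widetilde u(s)|+\frac CT\le\varepsilon e^{2(2+L)T}+\frac CT .$$

Choose $T=\log(1/\varepsilon)/(4(2+L))$. The first term becomes $\sqrt\varepsilon$, and the bound follows. ∎

### 2.3. Unstable trajectories in dimension three.

Write $\mathbb R^3=\mathbb R\times\mathbb C$, with points $(x,y)$. We construct two trajectories $(x(t),\pm y(t))$ that descend a long incline while spiraling away from each other. The incline is

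$$\varphi(x):=\int_0^{x_+}(1-e^{-\kappa s})\,ds,\qquad\kappa>0. \tag{2.5}$$

The next lemma shows that its curvature, although exponentially small, makes a rotating transverse force compatible with convexity.

For a finite convex function $\psi$ on $\mathbb R^3$, let $\psi_L(u):=\min_z\{\psi(z)+\frac L2|u-z|^2\}$ be its Moreau envelope. This function is convex, has an $L$-Lipschitz gradient, and has the same minimizers as $\psi$. Moreover,

$$\nabla\psi_L(u)=g\iff g\in\partial\psi(u-g/L). \tag{2.6}$$

**LEMMA 2.6.** *Let $0<L'<L$ and $0<\kappa\le L/4$. There are $\eta_0,C>0$, depending only on these numbers, with the following property. Let $T>1$, $0<\eta\le\eta_0$, and $0\in A\subset[0,T]$. Suppose that $Y,Z:[0,T]\to\mathbb C$ are Lipschitz and*

$$|Y'(\xi)|,|Z'(\xi)|\le\eta e^{-\kappa\xi/2}\ \text{ a.e.},\qquad Z=0\ \text{ on }[0,1],\qquad\langle Z,Y\rangle\ge|Z|^2/L'\ \text{ on }A.$$

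*Then there is a convex, $C$-Lipschitz function $\psi\ge0$ that vanishes on the cone $\{x\le-C\eta|y|\}$ and satisfies*

$$\nabla\psi_L(\xi,\pm Y(\xi))=(\varphi'(\xi),\pm Z(\xi))\qquad\text{for all }\xi\in A.$$

*Proof.* For each index $i=(\xi,\pm)$ with $\xi\in A$, put

$$U_i:=(\xi,\pm Y(\xi)),\qquad g_i:=(\varphi'(\xi),\pm Z(\xi)),\qquad V_i:=\varphi(\xi)+\int_0^\xi\langle Z,Y'\rangle .$$

We first check the interpolation inequalities of [5, 16]:

$$D_{ij}:=V_i-V_j-\langle g_j,U_i-U_j\rangle-\frac1{2L}|g_i-g_j|^2\ge0 . \tag{2.7}$$

Let $\xi,\xi_0$ be the abscissas of $i,j$. Write $Y_0=Y(\xi_0)$ and $Z_0=Z(\xi_0)$, and set

$$B:=\varphi(\xi)-\varphi(\xi_0)-\varphi'(\xi_0)(\xi-\xi_0),\qquad W:=\Big|\int_{\xi_0}^\xi e^{-\kappa s/2}ds\Big|.$$

With $p=\kappa(\xi-\xi_0)$, the inequality $e^{-p/2}\ge1-p/2$ gives

$$W^2=\frac4{\kappa^2}e^{-\kappa\xi_0}(e^{-p/2}-1)^2\le\frac4{\kappa^2}e^{-\kappa\xi_0}(e^{-p}-1+p)=\frac{4B}\kappa . \tag{2.8}$$

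Since $\varphi$ is convex and $\varphi'$ is $\kappa$-Lipschitz, we also have $|\varphi'(\xi)-\varphi'(\xi_0)|^2\le2\kappa B$.

If $i$ and $j$ have the same sign, then

$$\begin{aligned}
D_{ij}&=B+\int_{\xi_0}^\xi\langle Z-Z_0,Y'\rangle-\frac{|\varphi'(\xi)-\varphi'(\xi_0)|^2+|Z(\xi)-Z_0|^2}{2L}\\
&\ge\frac34B-\Big(1+\frac1{2L}\Big)\eta^2W^2 .
\end{aligned}$$

If the signs differ, $D_{ij}$ contains the additional term $2\langle Z_0,Y(\xi)-Z(\xi)/L\rangle$. With $m:=1/L'-1/L>0$, we have $\langle Z_0,Y_0-Z_0/L\rangle\ge m|Z_0|^2$. The additional term is therefore at least

$$2m|Z_0|^2-2\Big(1+\frac1L\Big)\eta W|Z_0|\ge-\frac{(1+1/L)^2}{2m}\,\eta^2W^2 .$$

By (2.8), inequality (2.7) holds in both cases when $\eta_0$ is small enough.

Now define

$$l_i(z):=V_i+\langle g_i,z-U_i\rangle+\frac{|g_i|^2}{2L},\qquad\psi:=\sup_il_i,\qquad z_i:=U_i-g_i/L .$$

A direct computation gives $l_i(z_i)-l_j(z_i)=D_{ij}\ge0$, so $\psi(z_i)=l_i(z_i)$. The slopes $g_i$ are bounded, because $0\le\varphi'\le1$ and $|Z|\le2\eta/\kappa$. Hence $\psi$ is finite and Lipschitz, and $g_i\in\partial\psi(z_i)$. By (2.6), $\nabla\psi_L(U_i)=g_i$.

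For $\xi=0$ we have $l_i\equiv0$. Thus $\psi\ge0$ and $\psi(0,\pm Y(0))=0$, so $\psi(0)=0$ by convexity. Finally, $|Z|\le C\eta\varphi'$ on $[0,T]$, since $Z$ vanishes on $[0,1]$. Consequently,

$$l_i(x,y)\le\langle g_i,(x,y)\rangle\le\varphi'(\xi)(x+C\eta|y|),$$

and $\psi$ vanishes on the cone. ∎

**PROPOSITION 2.7.** *Let $\gamma=1$ and $L>1$. There are $c,C,\eta_1>0$ and $T_0\ge1$, depending only on $L$, such that for all $0<\eta\le\eta_1$ and $T\ge T_0$ there is a convex function $\psi\ge0$ on $\mathbb R^3$ with these properties.*

(a) *$\psi$ is $C$-Lipschitz and vanishes on $\{x\le-C\eta|y|\}$.*

(b) *For $\Phi=\psi_L$, two trajectories start from rest at distance at most $e^{-cT}$ from each other, and their limits are at distance at least $c\eta$.*

(c) *For each point $U$ of these trajectories, both $U$ and $U-\nabla\Phi(U)/L$ have norm at most $2T$.*

*Proof.* For $\zeta\in\mathbb C$ put $\mu:=-\zeta-\zeta^2$. If $\zeta=i\omega\ne0$, then $\operatorname{Re}\mu>0$ and $|\mu|^2/\operatorname{Re}\mu=1+\omega^2$. Taking $\omega$ small and then perturbing $\zeta$, we can fix $\zeta$ so that

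$$\sigma:=\operatorname{Re}\zeta>0,\qquad\operatorname{Re}\mu>0,\qquad L':=|\mu|^2/\operatorname{Re}\mu<L.$$

Take $\kappa:=\min\{1/4,2\sigma\}$ in (2.5).

*The longitudinal motion.* Let $x''+x'+\varphi'(x)=0$, with $x(0)=T$ and $x'(0)=0$. As long as $x>0$, the bound $\varphi'(x)\le x/4$ gives $(x+2x')'\ge-\frac12(x+2x')$. Hence $x+2x'>0$, so $x(t)\ge Te^{-t/2}$ and $x$ stays positive. For $t>0$,

$$-x'(t)=\int_0^te^{s-t}\varphi'(x(s))\,ds\in\,]0,1[ .$$

Since its limit minimizes $\varphi$, the function $x$ decreases strictly to $0$.

Define $t_*$ by $x(t_*)=2$. Then $t_*\ge T-2$. We also have $x(t)\le2+t_*-t$ on $[0,t_*]$ and $x\ge1$ on $[0,t_*+1]$. It follows that

$$|x'(t)|\ge c\min\{1,t\}\quad(t\le t_*),\qquad|x'(t)|\ge ce^{t_*-t}\quad(t\ge t_*). \tag{2.9}$$

*The transverse motion.* Let $\chi$ equal $1$ on $[0,t_*]$, vanish on $[t_*+\nu,\infty[$, and be affine in between. The number $\nu\in\,]0,1]$ will be fixed below. Solve

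$$y''+y'+q=0,\qquad q:=\chi\mu y,\qquad y(0)=\eta e^{-\sigma t_*},\quad y'(0)=0 .$$

Then $\langle q,y\rangle\ge|q|^2/L'$. On $[0,t_*]$,

$$y(t)=y(0)\,\frac{(1+\zeta)e^{\zeta t}+\zeta e^{-(1+\zeta)t}}{1+2\zeta}.$$

Therefore

$$|y'(t)|+|q'(t)|\le C\eta\min\{1,t\}\,e^{\sigma(t-t_*)}\qquad(t<t_*). \tag{2.10}$$

Moreover, $|y(t_*)+y'(t_*)|/\eta$ tends to $|1+\zeta|^2/|1+2\zeta|>0$ as $T\to\infty$.

On $[t_*,t_*+1]$, Gronwall's inequality gives $|y|+|y'|\le C\eta$, with $C$ independent of $\nu$. Since $(y+y')'=-q$, we can fix $\nu$, depending only on $L$, so that $|y+y'|\ge c\eta$ at time $t_*+\nu$. After that time $y''+y'=0$. Thus $y$ converges to a limit $y_\infty$ with $|y_\infty|\ge c\eta$, and

$$|y'(t)|+|q'(t)|\le C\eta e^{t_*-t}\qquad\text{for a.e. }t>t_* . \tag{2.11}$$

*The potential.* Define $Y(x(t)):=y(t)$ and $Z(x(t)):=q(t)$, with $Y(0):=y_\infty$ and $Z(0):=0$. For $t\le t_*$ we have $e^{\sigma(t-t_*)}\le e^{2\sigma}e^{-\kappa x(t)/2}$. So (2.9)–(2.11) give

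$$|Y'(\xi)|+|Z'(\xi)|\le C\eta e^{-\kappa\xi/2}\qquad\text{a.e. on }[0,T].$$

Also $Z=0$ on $[0,1]$. For small $\eta_1$, Lemma 2.6 applies with $A=[0,T]$ and with $C\eta$ in place of $\eta$. This gives (a), and both curves $(x(t),\pm y(t))$ solve (1.1) for $\Phi=\psi_L$.

Their initial distance is $2\eta e^{-\sigma t_*}$ and their limits are $(0,\pm y_\infty)$, which gives (b). Property (c) holds for large $T$ because $0<x\le T$, while $y$ and $\nabla\Phi$ are bounded independently of $T$. ∎

*Proof of the lower bound in* (2.4). Take $\eta=\eta_1$ and $T=T_0+c^{-1}\log(1/\varepsilon)$, and rescale by $R=1/(2T)$. The starting points are then within distance $1$ of $0\in S$ and within distance $\varepsilon$ of each other. The limits are at least $c\eta_1/(2T)$ apart. In higher dimension, compose $\Phi$ with the orthogonal projection onto a three-dimensional subspace. ∎

The potential just used depends on $\varepsilon$. The order in (2.4) cannot be replaced by any smaller one, even if the constant is allowed to depend on the potential.

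**THEOREM 2.8.** *Let $L>\gamma^2$, and let $\omega$ be a positive function with $\omega(\varepsilon)\log(1/\varepsilon)\to0$ as $\varepsilon\to0$. There are $\Phi\in\mathcal F_L(\mathbb R^3)$ and bounded sequences $a_j\ne b_j$ such that*

$$|a_j-b_j|\to0,\qquad\frac{|\Lambda(a_j)-\Lambda(b_j)|}{\omega(|a_j-b_j|)}\to\infty .$$

The choice $\omega(\varepsilon)=(\log(1/\varepsilon))^{-2}$ for small $\varepsilon$ gives a limit map that is not locally Hölder continuous with any exponent.

*Proof.* Choose unit vectors $n_j$ with $d_j:=\inf_{i\ne j}|n_i-n_j|>0$. Let $B_j$ be the closed ball with center $n_j$ and radius $d_j^2/8$. Apply Proposition 2.7 with $\eta_j\le\eta_1$ such that $C\eta_j\le d_j^2/8$, and with a number $T_j$ to be chosen. Rescale by $d_j^2/(16T_j)$. Then apply a rigid motion that takes the origin to $n_j$ and the positive $x$-direction to the direction of $n_j$. Call the resulting function $\psi^j$. The points mentioned in (c) now lie in $B_j$.

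If $z\in B_i$ and $i\ne j$, then $|z-n_j|\le3$ and

$$\langle n_j,z-n_j\rangle\le-\tfrac12|n_i-n_j|^2+\tfrac18d_i^2\le-\tfrac38d_j^2 .$$

By (a), $\psi^j(z)=0$. The functions $\psi^j$ are uniformly Lipschitz and $\psi^j(n_j)=0$. Hence $\psi:=\sup_j\psi^j$ is finite, convex, and nonnegative, and it agrees with $\psi^j$ on $B_j$. In particular, it attains its minimum. By (2.6) and (c), all the pairs of trajectories constructed above are trajectories for $\Phi:=\psi_L$.

The starting points of the $j$th pair satisfy

$$|a_j-b_j|\le e^{-cT_j},\qquad|\Lambda(a_j)-\Lambda(b_j)|\ge\frac{c\eta_jd_j^2}{16T_j}.$$

For fixed $j$, we have $\omega(|a_j-b_j|)=o(1/T_j)$ as $T_j\to\infty$. It remains to choose $T_j\ge j$ so large that the ratio in the statement exceeds $j$. ∎

## 3. The inertial proximal method.

Let $f:H\to\mathbb R\cup\{\infty\}$ be closed, proper, and convex, with $S:=\operatorname{Argmin}f\ne\emptyset$. Fix $\lambda>0$ and $\alpha\in[0,1[$, and consider

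$$u_{k+1}-(1+\alpha)u_k+\alpha u_{k-1}+\lambda\,\partial f(u_{k+1})\ni0,\qquad u_0=u_1=a . \tag{3.1}$$

By [1, Theorem 3.1], $u_k$ converges weakly to a point $\Lambda_\alpha(a)\in S$. Define $\Omega_\alpha(\varepsilon)$ as in section 2.2, with $\Lambda_\alpha$ in place of $\Lambda$ and the supremum taken over all such $f$.

**THEOREM 3.1.**

(i) *If $\alpha\le1/3$, then $\Lambda_\alpha$ is nonexpansive.*

(ii) *If $1/3<\alpha<1$ and $\dim H\ge3$, then $\Omega_\alpha$ satisfies (2.4) with constants depending only on $\alpha$. The upper bound holds in every dimension.*

(iii) *If $1/3<\alpha<1$ and $\omega$ is as in Theorem 2.8, the conclusion of that theorem holds for $\Lambda_\alpha$, for some convex $f$ on $\mathbb R^3$ that attains its minimum and has a Lipschitz gradient.*

*Proof.* We may assume that $\lambda=1$ and $\min f=0$. Write

$$v_k:=u_k-u_{k-1},\qquad g_k:=\alpha v_{k-1}-v_k\in\partial f(u_k)\quad(k\ge2),\qquad\rho:=\frac1{1-\alpha}.$$

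*Nonexpansiveness.* We apply the computation of [2] to the difference $\delta_k$ of two sequences. Put $p_k:=\frac12|\delta_k|^2$ and $e_k:=\delta_k-\delta_{k-1}$. Monotonicity of $\partial f$ gives $\langle e_{k+1}-\alpha e_k,\delta_{k+1}\rangle\le0$, and so

$$p_{k+1}-(1+\alpha)p_k+\alpha p_{k-1}\le\alpha|e_k|^2-\tfrac{1-\alpha}2|e_{k+1}|^2 .$$

If $\alpha\le1/3$, the quantity $p_k-\alpha p_{k-1}+\alpha|e_k|^2$ is therefore nonincreasing. Its value at $k=1$ is $(1-\alpha)p_0$. By induction, $p_k\le p_0$, which proves (i).

From now on, $\alpha>1/3$.

*Decay estimates.* For every $z\in H$,

$$\langle v_{k+1},u_{k+1}-z\rangle-\alpha\langle v_k,u_k-z\rangle\le\alpha\langle v_k,v_{k+1}\rangle+f(z)-f(u_{k+1}). \tag{3.2}$$

Taking $z=u_k$ shows that $E_k:=f(u_k)+\frac\alpha2|v_k|^2$ satisfies $E_{k+1}\le E_k-(1-\alpha)|v_{k+1}|^2$ for $k\ge2$. Thus

$$\sum_{k>n}|v_k|^2\le\rho E_n,\qquad\sum_{k\ge n}|\langle v_k,v_{k+1}\rangle|\le\rho\big(f(u_n)+\tfrac12|v_n|^2\big)\qquad(n\ge2). \tag{3.3}$$

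Suppose that $z\in S$ and $|a-z|\le1$. Since $u_2$ is the proximal point of $a$, we have $f(u_2)+\frac12|v_2|^2\le\frac12$ and $|u_2-z|\le1$. Set

$$M_k:=\alpha\langle v_k,u_k-z\rangle+\tfrac{1-\alpha}2|u_k-z|^2\ge-C|v_k|^2.$$

By (3.2), $M_{k+1}-M_k+f(u_{k+1})\le\alpha\langle v_k,v_{k+1}\rangle$. Summing and using (3.3), we obtain $\sum_{k\ge2}E_k\le C$. Hence $E_K\le C/K$, and

$$\sum_{k\ge K+2}\big(|v_k|^2+|g_k|^2\big)\le C/K\qquad(K\ge2). \tag{3.4}$$

*Localization.* Let $Q(x)$ be the weak limit of the ordinary proximal method with step $\rho$, started at $x$ [14]. The map $Q$ is nonexpansive, because proximal maps are.

Fix $n\ge2$, and let $(x_k)_{k\ge n}$ be this proximal sequence with $x_n=u_n$. Its steps have length at most $\rho|g_n|$, and $f(x_k)\to0$. In analogy with Lemma 2.2, define

$$z_k:=(1-\alpha)\sum_{j\ge0}\alpha^jx_{k+1+j},\qquad F_k:=(1-\alpha)\sum_{j\ge0}\alpha^jf(x_{k+1+j}),\qquad A_k:=\langle v_k,u_k-z_k\rangle .$$

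Then

$$f(z_k)\le F_k,\qquad z_k=(1-\alpha)x_{k+1}+\alpha z_{k+1},\qquad F_k-f(x_{k+1})=\alpha\rho(F_{k+1}-F_k).$$

Add (3.2), with $z=z_k$, to the subgradient inequality

$$(1-\alpha)\langle x_k-x_{k+1},u_{k+1}-x_{k+1}\rangle\le f(u_{k+1})-f(x_{k+1}).$$

With $w_k:=u_k-x_k$, the result is

$$\alpha(A_{k+1}-A_k)+(1-\alpha)\langle w_{k+1}-w_k,w_{k+1}\rangle\le\alpha\langle v_k,v_{k+1}\rangle+\alpha\rho(F_{k+1}-F_k).$$

The inner product on the left is at least $\frac12(|w_{k+1}|^2-|w_k|^2)$. Sum over $k\ge n$, using $w_n=0$, $A_k\to0$, $F_k\to0$, and (3.3). This gives

$$\tfrac{1-\alpha}2|\Lambda_\alpha(a)-Q(u_n)|^2\le\alpha A_n+\alpha\rho\big(\tfrac12|v_n|^2+f(u_n)-F_n\big).$$

Now $|u_n-z_n|\le\rho^2|g_n|$ and $f(u_n)-F_n\le|g_n|\,|u_n-z_n|$. Therefore

$$|\Lambda_\alpha(a)-Q(u_n)|\le C(|v_n|+|g_n|). \tag{3.5}$$

*The upper bound.* Consider two sequences whose starting points $a,b$ are within distance $1$ of $S$ and within distance $\varepsilon$ of each other. Their $k$th iterates differ by at most $3^k\varepsilon$. By (3.4), there is $n\in[K+2,2K+2]$ at which $|v_n|+|g_n|\le C/K$ for both sequences. Then (3.5) gives

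$$|\Lambda_\alpha(a)-\Lambda_\alpha(b)|\le3^{2K+2}\varepsilon+C/K.$$

The choice $K=2+\lfloor\frac15\log(1/\varepsilon)\rfloor$ proves the upper bound.

*The examples.* It suffices to establish properties (a)–(c) of Proposition 2.7 for (3.1), with some $L$ depending on $\alpha$. The rescaling and gluing arguments of section 2.3 then apply unchanged.

For $\zeta\ne0$ put $\mu:=-(1-1/\zeta)(1-\alpha/\zeta)$. When $\zeta=e^{i\vartheta}$,

$$\operatorname{Re}\mu=(1-\cos\vartheta)(2\alpha\cos\vartheta+\alpha-1).$$

This is positive for small $\vartheta\neq0$, since $\alpha>1/3$. We can thus fix $\zeta$ with $|\zeta|>1$ and $\operatorname{Re}\mu>0$. Set

$$L':=\frac{|\mu|^2}{\operatorname{Re}\mu},\qquad L:=L'+1,\qquad\kappa:=\min\Big\{\frac1{4\rho^2},\ \frac{2\log|\zeta|}\rho\Big\}.$$

Let $x_k$ now denote the sequence (3.1) for $\varphi$, with $x_0=x_1=T$, and put $s_k:=x_{k-1}-x_k$. Then $s_{k+1}=\alpha s_k+\varphi'(x_{k+1})$, so $0\le s_k\le\rho$.

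We claim that $x_k>0$ and $s_k\le x_k/(2\rho)$ for all $k\ge1$. Suppose this holds at $k$. Then $x_k-\alpha s_k>0$, so $x_{k+1}>0$, and

$$\Big(1-\frac\alpha{2\rho}\Big)s_{k+1}\le\Big(\frac\alpha{2\rho}+\kappa\Big)x_{k+1}\le\Big(1-\frac\alpha{2\rho}\Big)\frac{x_{k+1}}{2\rho}.$$

This proves the claim. Hence $(x_k)_{k\ge1}$ decreases strictly to $0$.

Let $n$ be the last index with $x_{n+1}\ge1$. Then $n\ge(T-1)/\rho-1$. For $1\le k\le n$,

$$x_k\le1+\rho(n+2-k),\qquad s_{k+1}\ge\varphi'(1),$$

while $s_{k+1}\ge\alpha^{k-n}\varphi'(1)$ for $k>n$.

Define $y_0=y_1=\eta|\zeta|^{-n}$ and

$$y_{k+1}-(1+\alpha)y_k+\alpha y_{k-1}+q_{k+1}=0,\qquad q_k:=\begin{cases}\mu y_k,&k\le n,\\0,&k>n.\end{cases}$$

Up to index $n$, the characteristic roots are $\zeta$ and $\zeta_1:=\alpha/((1+\mu)\zeta)$, where $|\zeta_1|<1$. Thus

$$y_k=y_0\,\frac{(1-\zeta_1)\zeta^k+(\zeta-1)\zeta_1^k}{\zeta-\zeta_1}\qquad(k\le n).$$

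After index $n$, each increment is $\alpha$ times the preceding one. So $y_k$ converges to $y_\infty=\rho(y_n-\alpha y_{n-1})$. Since $\zeta_1\ne1$ and $\zeta\neq\alpha$, we have $|y_\infty|\ge c\eta$ for large $T$.

The quantity $|y_{k+1}-y_k|+|q_{k+1}-q_k|$ is at most $C\eta|\zeta|^{k-n}$ for $k\le n$, and at most $C\eta\alpha^{k-n}$ for $k>n$. By the bounds on $x_k$ and $s_{k+1}$, and the choice of $\kappa$, in both cases it is at most

$$C\eta\,e^{-\kappa x_k/2}(x_k-x_{k+1}).$$

Let $Y,Z$ be the piecewise affine functions with $Y(x_k)=y_k$ and $Z(x_k)=q_k$, extended to $0$ by continuity. They satisfy the hypotheses of Lemma 2.6, with $A=\{0\}\cup\{x_k:k\ge1\}$ and with $C\eta$ in place of $\eta$. For $f=\psi_L$, both sequences $(x_k,\pm y_k)$ satisfy (3.1). They start $2\eta|\zeta|^{-n}$ apart and converge to $(0,\pm y_\infty)$. Properties (a)–(c) follow as before. ∎

## 4. Some open questions.

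Our examples need one direction for the descent and two for the rotation. We have not determined the thresholds for Lipschitz dependence, or the worst moduli of continuity, in dimensions one and two. Nor have we found how the best constants in (2.4) behave as $L$ decreases to $\gamma^2$.

Theorem 2.1 is exact for trajectories that start from rest. For a prescribed nonzero initial velocity, and for the inertial proximal method, we have only the bounds of Corollary 2.4 and (3.5). It would be interesting to find the exact radius in these cases, and also for the anisotropic damping of [1, section 2.4].
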